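# HOW MANY DATES DOES A RISK MARGIN NEED? LOWER BOUNDS FOR THE TIME DISCRETIZATION OF ECONOMIC CAPITAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk margin is a time integral of expected future economic capital. We study the smallest worst-case error attainable with $n$ dates fixed in advance, when all computations at these dates are exact. The cumulative loss is a martingale. Uniformly in date and state, the one-year loss has a bounded conditional variance and a bounded conditional density, which near the quantile is bounded below and has a concave modulus of continuity $\omega$. No regularity in time is assumed. For expected shortfall, the minimax error is $n^{-1}\exp\big(\Theta(\int_{1/n}^1\sqrt{\omega(r)}\,dr/r)\big)$ up to constant factors. First-order convergence is therefore possible if and only if $\sqrt\omega$ satisfies the Dini condition. For value-at-risk and $s$-Hölder densities, $0<s\le1$, the minimax error has exact order $n^{-(1+s)/(2+s)}$. For expected shortfall and an arbitrary square integrable martingale, the uniform grid has error $O(n^{-2/3})$, while stratified random dates have root mean square error $O(1/n)$.

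**Résumé.** Nous étudions l'erreur minimax du calcul d'une marge de risque à partir de $n$ dates fixées, pour une perte martingale, sous des hypothèses uniformes sur la variance et la densité conditionnelles. Pour l'expected shortfall, l'ordre $1/n$ est atteignable si et seulement si la racine carrée du module de continuité de la densité vérifie la condition de Dini. Pour la value-at-risk, nous obtenons l'ordre exact dans le cas höldérien.

## Introduction

Barrera, Crépey, Diallo, Fort, Gobet, and Stazhynski [4] compute the risk margin of a firm in two stages. Economic capital, a conditional expected shortfall (ES) or value-at-risk (VaR) of the loss over the next year, is first estimated by stochastic approximation. It is then averaged over scenarios and integrated in time. Their theoretical estimator [4, (4.5)] draws the date at random. Their implementation [4, Section 4.3.1] uses a fixed grid instead, for GPU reasons explained in [1]. A distinctive feature of [4] is that its assumptions concern only the exact problem. In particular, the density of the loss is bounded [4, H3], positive and continuous near the quantile [4, H11], or continuously differentiable there [4, H7].

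The computation at one date has since been much accelerated by multilevel and adaptive methods [5, 6, 7]. Less is known about the time grid. Agarwal et al. [3] expand related equations in the length of the risk horizon, which is short in their application. Abbas-Turki, Crépey, Li, and Saadeddine [2] introduce a time-stepping scheme for more general equations with a one-year conditional ES, and defer the study of its convergence as the step tends to zero. We know of no earlier lower bound for the time discretization of the risk margin, nor of a rate under assumptions of the above kind.

We ask how far a fixed-grid scheme can be improved under uniform versions of these assumptions, with an unlimited budget at each date. The difficulty is that two things change with the date. The horizon moves forward, which raises the ES, and information arrives, which lowers it on average. Each effect is monotone, but their combination can oscillate.

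For ES, we show that the threshold for first-order convergence is the condition $\int_0^1\sqrt{\omega(r)}\,dr/r<\infty$ on the modulus of continuity of the density. A uniform version of [4, H7] is thus sufficient. A uniform version of [4, H11] is not, and without continuity a power of $n$ is lost. For VaR, even uniformly Lipschitz densities allow only the order $n^{-2/3}$. For ES, randomizing the dates restores first order without any density assumption.

Some ingredients come from elsewhere. The opposition between convexity in space and monotonicity in time appears in Lowther's work on functions of semimartingales [9, 10]. Lemma A.1 adapts the comparison of spread and variance used by Paterson, Peres, Thorup, Winkler, and Zwick [12, Section 5.2] for the maximum overhang problem. Stratified quadrature [8] and lower bounds by two indistinguishable inputs [11] are classical.

Section 1 introduces the schemes and assumptions. Section 2 states the results and derives the upper bounds, and Section 3 derives the lower bounds. Section 4 lists the remaining questions. The longer proofs are in Appendix A.

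**Remark 0.1.** Our lower bounds are worst-case statements: the examples depend on $n$ and on the dates. They cover every choice of dates made in advance, but not dates selected adaptively.

## 1. Time Discretization Schemes for Risk Margin Calculations

Fix a level $\alpha\in(\frac12,1)$, a hurdle rate $h>0$, and an integer maturity $T\ge2$. A *model* is a filtration $(\mathcal F_t)$ together with a càdlàg square integrable martingale $M$, with $M_0=0$ and $M_t=M_T$ for $t\ge T$. The process $M$ is the cumulative discounted loss, which is $\int\beta\,dL^{ccp}$ in the case study of [4].

Let $\mathrm{VaR}_t$ and $\mathrm{ES}_t$ be the value-at-risk and expected shortfall at level $\alpha$, given $\mathcal F_t$, of
$$L_t:=M_{t+1}-M_t .$$
For $\mathrm R\in\{\mathrm{ES},\mathrm{VaR}\}$, the capital profile and the risk margin (cf. [4, (4.4) and Remark 0.1]) are
$$\pi^{\mathrm R}(t):=\mathbb E[\mathrm R_t],\qquad \mathrm{RM}^{\mathrm R}:=h\int_0^Te^{-ht}\pi^{\mathrm R}(t)\,dt .$$

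### 1.1. Fixed and Random Dates

Split $[0,T)$ into $n$ half-open cells of equal length, and let $w_i$ be the integral of $he^{-ht}$ over the $i$-th cell.

**Algorithm 1 (uniform grid).** Return $\sum_iw_i\pi^{\mathrm R}(t_i)$, where $t_i$ is the left end of the $i$-th cell.

**Algorithm 2 (stratified dates).** Return the same sum, with the $t_i$ drawn independently in their cells, with densities proportional to $e^{-ht}$.

Algorithm 2 is unbiased. If $o_i$ is the oscillation of $\pi^{\mathrm R}$ on the $i$-th cell, the error of Algorithm 1 and the root mean square error of Algorithm 2 are respectively at most
$$\frac{hT}n\sum_io_i\qquad\text{and}\qquad\frac{hT}n\Big(\sum_io_i^2\Big)^{1/2}.\tag{1.1}$$

More generally, an *$n$-date rule* consists of deterministic dates $t_1,\dots,t_n$ and an arbitrary real function of the joint distribution of the random measures $\mathrm{Law}(L_{t_i}\mid\mathcal F_{t_i})$, $i\le n$. Such a rule has no inner or outer simulation error.

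### 1.2. Assumptions on the Loss

A *modulus* is a positive, nondecreasing, concave function $\omega$ on $(0,\infty)$ with $\omega(1)=1$. We allow $\omega\equiv1$. The ratio $\omega(r)/r$ is nonincreasing, so
$$1\wedge(r/\delta)\le\omega(r)/\omega(\delta),\qquad r,\delta>0.\tag{1.2}$$
Write $[f]_\omega:=\sup_{x\ne y}|f(x)-f(y)|/\omega(|x-y|)$. Given $K\ge1$, the following conditions are required almost surely for every $t\in[0,T)$.

**H1.** *We have $\mathbb E[L_t^2\mid\mathcal F_t]\le K$, and $L_t$ has a density $f_t\le K$ given $\mathcal F_t$.*

**H2.** *On $[\mathrm{VaR}_t-1/K,\mathrm{VaR}_t+1/K]$, we have $f_t\ge1/K$ and $[f_t]_\omega\le K$.*

These are uniform counterparts of the density conditions in [4]: a modulus vanishing at zero corresponds to [4, H11], and $\omega(r)=r$ to [4, H7]. Uniformity strengthens the lower bounds and restricts the upper bounds. For instance, it requires some risk to remain until the final date. Theorem 2.3 uses neither condition.

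The minimax error is
$$\mathcal E_n^{\mathrm R}(\omega):=\inf_{n\text{-date rules}}\ \sup_{\text{models satisfying H1, H2}}\big|\text{output}-\mathrm{RM}^{\mathrm R}\big| .$$
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\alpha,h,T,K$. We fix a smooth function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

## 2. Convergence Analysis of the Time Discretization

### 2.1. Rates of Convergence

Set
$$D(n):=\int_{1/n}^1\frac{\sqrt{\omega(r)}}r\,dr .$$
The constant $K_0(\alpha)$ below is the one in Lemma 3.1.

**Theorem 2.1.** *Let $K\ge K_0(\alpha)$. For every modulus $\omega$ and every $n\ge1$,*
$$\frac cn\,e^{cD(n)}\le\mathcal E_n^{\mathrm{ES}}(\omega)\le\frac Cn\,e^{CD(n)} .$$
*Algorithm 1 satisfies the upper bound. In particular, $\mathcal E_n^{\mathrm{ES}}(\omega)=O(1/n)$ if and only if $D(\infty)<\infty$.*

**Theorem 2.2.** *Let $K\ge K_0(\alpha)$, and define $\beta_n\in(0,1]$ by $\beta_n^2\omega(\beta_n)=1/n$. Then*
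$$\mathcal E_n^{\mathrm{VaR}}(\omega)\ge\frac c{n\beta_n}.$$
*If $D(\infty)<\infty$, Algorithm 1 has error at most $Ce^{CD(\infty)}/(n\beta_n)$ under H1 and H2. In particular, for $\omega(r)=r^s$ with $0<s\le1$, the minimax error has exact order $n^{-(1+s)/(2+s)}$.*

**Theorem 2.3.** *Let $\mathrm R=\mathrm{ES}$. In every model, Algorithm 1 has error at most $C\|M_T\|_2\,n^{-2/3}$, and Algorithm 2 has root mean square error at most $C\|M_T\|_2\,n^{-1}$. Here $C$ depends only on $\alpha,h,T$.*

Table 1 gives the resulting ES rates. The case $1<b\le2$ shows that the ordinary Dini condition on the density does not give first order.

| Order of $\omega(r)$ as $r\to0$ | $\mathcal E_n^{\mathrm{ES}}(\omega)$ |
|---|---|
| $r^s$, or $\ln^{-b}(1/r)$ with $b>2$ | $\Theta(1/n)$ |
| $\ln^{-2}(1/r)$ | $(\ln n)^{\Theta(1)}/n$ |
| $\ln^{-b}(1/r)$ with $0<b<2$ | $\exp\big(\Theta((\ln n)^{1-b/2})\big)/n$ |
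| $1$ | between $cn^{-1+c}$ and $Cn^{-2/3}$ |

TABLE 1. Minimax error with $n$ fixed dates, under H1 and H2.

### 2.2. Horizon and Information Terms

If an integrable law $\mu$ has quantile function $Q$, then by [13], for $a\in(0,1)$,
$$H(a):=\int_a^1Q=\min_x\Big\{(1-a)x+\int(y-x)^+\mu(dy)\Big\},\tag{2.1}$$
and the minimum is attained at $x=Q(a)$.

Fix $0\le s_0\le\dots\le s_N\le T$ and write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{s_i}]$. Let $Q_i$ and $H_i$ correspond to the law of $M_{s_i+1}$ given $\mathcal F_{s_i}$. Let $\widetilde H_i$ correspond to the law of $M_{s_{i+1}+1}$ given $\mathcal F_{s_i}$. The *horizon* and *information* terms are
$$g_i:=\widetilde H_i-H_i,\qquad\ell_i:=\widetilde H_i-\mathbb E_iH_{i+1}.$$
Both are nonnegative, by (2.1) and Jensen's inequality. Put $G:=\sum_i\mathbb Eg_i$ and $\Lambda:=\sum_i\mathbb E\ell_i$.

We have $\mathbb E_iH_{i+1}-H_i=g_i-\ell_i$ and $\mathbb EH_i(\alpha)=(1-\alpha)\pi^{\mathrm{ES}}(s_i)$. Therefore
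$$|G-\Lambda|\le2\|M_T\|_2,\qquad\sum_i|\pi^{\mathrm{ES}}(s_{i+1})-\pi^{\mathrm{ES}}(s_i)|\le\frac{(G+\Lambda)(\alpha)}{1-\alpha}.\tag{2.2}$$
Using $x=Q_i(a)$ in the formula (2.1) for $\widetilde H_i(a)$ also gives
$$g_i(a)\le\mathbb E_i\big[(M_{s_{i+1}+1}-Q_i(a))^+-(M_{s_i+1}-Q_i(a))^+\big].\tag{2.3}$$

*Proof of Theorem 2.3.* Suppose first that all the $s_i$ lie in $[j,j+1]$, with $j$ an integer. Then the $Q_i(\alpha)$ are $\mathcal F_{j+1}$-measurable, and the laws of the $M_{s_i+1}$ given $\mathcal F_{j+1}$ increase in convex order. Take expectations in (2.3) and apply Lemma A.1 conditionally on $\mathcal F_{j+1}$. This gives $G(\alpha)\le N^{1/3}\|M_T\|_2$.

For a general sequence, insert the integers and use (2.2). The variation of $\pi^{\mathrm{ES}}$ along any $N+1$ points is then at most $CN^{1/3}\|M_T\|_2$. In particular, $\pi^{\mathrm{ES}}$ has one-sided limits and is measurable.

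Choosing two points in each of $k$ cells shows that any $k$ of the $o_i$ sum to at most $Ck^{1/3}\|M_T\|_2$. The $k$-th largest is thus at most $Ck^{-2/3}\|M_T\|_2$, which is square summable in $k$. Both claims follow from (1.1). ∎

### 2.3. Upper Bounds Under Density Assumptions

Set $r_k:=4^{-k}\min\big(K^{-2},(1-\alpha)/2\big)$ and $J_k:=[\alpha-r_k,\alpha+r_k]$. Let $\kappa_k$ be the rescaling to $[-r_k,r_k]$ of a fixed smooth even probability density supported in $[-1,1]$. For $k\ge1$, put $Q_i^k:=\kappa_k*Q_i$.

Assume H1, H2, and $s_N<T$. On $J_0$ we have $|Q_i-M_{s_i}|\le C$ by Chebyshev's inequality. Moreover, $Q_i$ is Lipschitz on $J_0$ and its derivative is the reciprocal of the density at $Q_i$, so $[Q_i']_\omega\le C$ there. Derivatives are understood almost everywhere. As $\kappa_k$ is even, for $|a-\alpha|\le2r_k$,
$$|(Q_i-Q_i^k)(a)|\le Cr_k\,\omega(r_k),\qquad|(Q_i-Q_i^k)'(a)|\le C\omega(r_k).\tag{2.4}$$

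Define
$$A_k:=1+\frac1{2r_k}\int_{J_k}(G+\Lambda).$$
Since $\mathbb E_iQ_{i+1}-Q_i=-(g_i-\ell_i)'$, an integration by parts gives
$$\sum_i\mathbb E\big|\mathbb E_iQ^k_{i+1}(a)-Q_i^k(a)\big|\le CA_{k-1}/r_k,\qquad a\in J_k.\tag{2.5}$$
The main estimate is proved in Appendix A.2.

**Proposition 2.4.** *Assume H1 and H2. For all $s_0\le\dots\le s_N<T$ and $k\ge0$, we have $A_k\le Ce^{CD(4^k)}$.*

*Proof of the upper bounds in Theorems 2.1 and 2.2.* If the profile is uniformly within $\epsilon$ of a function of total variation $V$, then (1.1) bounds the error of Algorithm 1 by $hT(2\epsilon+V/n)$.

For ES, replace $\mathbb EH_i(\alpha)$ by the average of $\mathbb EH_i$ over $J_k$. This gives $V\le CA_k$. It also gives $\epsilon\le Cr_k$, because $|\mathbb EQ_i|\le C$ on $J_0$. Choose $k$ with $4^{k-1}\le n<4^k$, so that $D(4^k)\le D(n)+\ln4$, and apply Proposition 2.4.

For VaR, replace $\pi^{\mathrm{VaR}}(s_i)=\mathbb EQ_i(\alpha)$ by $\mathbb EQ_i^k(\alpha)$. By (2.4) and (2.5), $\epsilon\le Cr_k\omega(r_k)$ and $V\le CA_{k-1}/r_k$. Letting $k\to\infty$ shows that $\pi^{\mathrm{VaR}}$ is measurable. Choosing $r_k$ of order $\beta_n$ gives the bound. ∎

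## 3. Lower Bounds for Every Rule With Fixed Dates

### 3.1. From Chains of Convex Functions to Loss Processes

We encode a law $\mu$ by the function
$$\varphi(x)=(1-\alpha)x+\int(y-x)^+\mu(dy).$$
Then $\varphi''$ is its density, the minimizer of $\varphi$ is its VaR, and $\min\varphi$ is $1-\alpha$ times its ES. Let $\varphi_*$ encode the uniform law on $[-\alpha,1-\alpha]$. On this interval, $\varphi_*'(x)=x$.

Call $\varphi_*+\psi$ *admissible* if $\psi$ is smooth, is supported in $[\alpha-1,1-\alpha]$, and satisfies $\|\psi''\|_\infty\le\frac12$ and $[\psi'']_\omega\le1$. Such a function encodes a law on $[-\alpha,1-\alpha]$ with mean $\bar x=\frac12-\alpha$ and density in $[\frac12,\frac32]$. Since $|\psi'(x)|\le\frac12(1-\alpha-|x|)^+$, its minimizer satisfies $|x|\le(1-\alpha)/3$. Admissible functions form a convex set.

A *chain* of length $m$ consists of a finite probability space, a filtration $\mathcal G_0\subset\dots\subset\mathcal G_m$, and random admissible functions $\varphi_0\le\dots\le\varphi_m$. The functions need not be adapted. In step $i$, the function moves from $\varphi_{i-1}$ to $\varphi_i$, and then $\mathcal G_i$ is revealed. The horizon and information terms of the chain are
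$$G:=\sum_i\mathbb E\big[\min\mathbb E[\varphi_i|\mathcal G_{i-1}]-\min\mathbb E[\varphi_{i-1}|\mathcal G_{i-1}]\big],$$
$$\Lambda:=\sum_i\mathbb E\big[\min\mathbb E[\varphi_i|\mathcal G_{i-1}]-\min\mathbb E[\varphi_i|\mathcal G_i]\big].$$
All summands are nonnegative.

To turn a chain into a model, we use Strassen's theorem [14]: if two laws have the same mean and their encoding functions are ordered, some martingale kernel maps the first to the second. Conditionally on the outcome in the finite space, there is therefore a Markov martingale $X_0,\dots,X_m$ whose marginals are encoded by $\varphi_0,\dots,\varphi_m$. Let $\zeta_2,\dots,\zeta_T$ be uniform on $[-B,B]$, with $B:=1/(1-\alpha)$, independent of each other and of everything else.

Take nondecreasing sequences $(v_i)_{1\le i\le m}$ and $(v_i')_{1\le i\le m}$ in $(0,1)$, which time the moves and the information. Let $j(t):=\#\{i:v_i\le t\}$ and $j'(t):=\#\{i:v_i'\le t\}$, and set
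$$M_t:=\mathbf 1_{t\ge1}\big(X_{j(t-1)}-\bar x\big)+\sum_{2\le l\le t\wedge T}\zeta_l.\tag{3.1}$$
For $t<1$, let $\mathcal F_t:=\mathcal G_{j'(t)}$. For $t\ge1$, let $\mathcal F_t$ be generated by the outcome, by $X_0,\dots,X_{j(t-1)}$, and by the $\zeta_l$ with $l\le t$.

**Lemma 3.1.** *This defines a model satisfying H1 and H2 with a constant $K_0(\alpha)$. For $t<1$, the law of $L_t+\bar x$ given $\mathcal F_t$ is encoded by $\mathbb E[\varphi_{j(t)}\mid\mathcal G_{j'(t)}]$. For $1\le t<T$, we have $\mathrm{VaR}_t=B-2$.*

*Proof.* Each jump of $M$ is conditionally centered, so $M$ is a martingale. For $t<1$, we have $L_t=X_{j(t)}-\bar x$, and the stated encoding function is admissible.

For $1\le t<T$, the loss is the sum of exactly one $\zeta_l$ and a conditionally independent, conditionally centered variable bounded by $1$. Its conditional density is at most $1/(2B)$. Its conditional distribution function equals $(x+B)/(2B)$ for $|x|\le B-1$. This range contains the interval of radius $1$ around the quantile $B-2$. ∎

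Now fix the dates of an $n$-date rule. At least $n$ of the $2n$ intervals $\big(\frac{l-1}{2n},\frac l{2n}\big)$ contain no fractional part of a date. Denote the left ends of $n$ such intervals by $b_1<\dots<b_n$. Put $\chi_0(x):=\chi\big(2x/(1-\alpha)\big)$.

### 3.2. Value-at-Risk

*Proof of the lower bound in Theorem 2.2.* Let $\delta:=(1-\alpha)\beta_n/4$ and
$$\varphi_j(x):=\varphi_*(x)+\frac\gamma n\Big(j\chi_0(x)+\mathbf 1_{j\text{ odd}}\,\frac x{2\delta}\,\chi(x/\delta)\Big),\qquad0\le j\le2n.$$
These functions increase with $j$, because $\chi_0=1$ on $[-2\delta,2\delta]$. We have $1/(n\delta^2)\le C\omega(\delta)$, so by (1.2) they are admissible for a small $\gamma=\gamma(\alpha)>0$. Their minimizer is $0$ for even $j$, and $-\gamma/(2n\delta)\in[-\delta,\delta]$ for odd $j$.

Use this deterministic chain in (3.1), with $v_{2i}=b_i+\frac3{8n}$. In a first model take $v_{2i-1}=v_{2i}$, and in a second take $v_{2i-1}=b_i+\frac1{8n}$. At every date of the rule, $L_t$ and $\mathcal F_t$ are the same in the two models, so the outputs agree.

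By Lemma 3.1, the second VaR profile is lower by $\gamma/(2n\delta)$ on a subset of $(0,1)$ of measure $\frac14$, and the profiles agree elsewhere. The risk margins thus differ by at least $c/(n\beta_n)$. In one of the two models, the rule errs by at least half of this amount. ∎

### 3.3. Expected Shortfall

Here the two models have the same loss process, and differ only in when information arrives.

**Lemma 3.2.** *Let $K\ge K_0(\alpha)$. If a chain of length $m\le n$ has information term $\Lambda$, then $\mathcal E_n^{\mathrm{ES}}(\omega)\ge c\Lambda/n$.*

*Proof.* Let $v_i=b_i+\frac1{8n}$. Compare the model with $v_i'=v_i$ to the model with $v_i'=v_i+\frac1{4n}$. The filtrations agree outside the intervals $[v_i,v_i+\frac1{4n})$, so the outputs agree. On the $i$-th interval, the second profile exceeds the first by the $i$-th summand of $\Lambda$, divided by $1-\alpha$. The risk margins therefore differ by at least $he^{-h}\Lambda/(4n)$. ∎

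We obtain chains with large $\Lambda$ by repeated refinement. The idea is to insert hidden tilts of the function near its minimizer, at many scales, and to reveal all of them through one random walk. Scale $k$ gives the minimizer a volatility of order $\sqrt{\omega(2^{-k})}$. Because the walk is shared, these volatilities add up before being squared.

Two definitions make the refinement repeatable. A chain is *layered* if, for every step and outcome, the functions $\varphi^-$ and $\varphi^+$ before and after the step can be written as finite sums $\varphi^\pm=\varphi_*+\sum_j\psi_j^\pm$ such that:

- each $\psi_j^\pm$ is smooth and supported in $[\alpha-1,1-\alpha]$;
- $\|(\psi_j^\pm)''\|_\infty\le\frac12$ and $[(\psi_j^\pm)'']_\omega\le\frac12$;
- the sets $\{(\psi_j^-)''\ne0\}\cup\{(\psi_j^+)''\ne0\}$ are pairwise disjoint as $j$ varies.

These conditions imply admissibility for any number of layers, since two points meet at most two of these sets.

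For a constant $\eta>0$, set
$$\tau_k:=4^{-k},\qquad a_k:=\eta\sqrt{\omega(2^{-k})},\qquad\delta_k:=2^{-k}/a_k .$$
By (1.2), when $\eta\le1$,
$$a_{k+1}\le a_k\le\eta,\qquad\delta_{k+1}\le\delta_k/\sqrt2,\qquad a_k^2\le\eta^2\omega(\delta_k).\tag{3.2}$$

Consider step $i$ and an atom $A$ of $\mathcal G_{i-1}$. Let $y^\pm$ be the minimizers of $\mathbb E[\varphi^\pm\mid A]$, and let $V:=[y^--3\delta_p,\,y^-+3\delta_p]$. The step is *$p$-regular on $A$* if $|y^+-y^-|\le2^{-p}$, if $V\subset(\alpha-1,1-\alpha)$, and if, for every outcome in $A$,
$$(\varphi^\pm)''=1\quad\text{and}\quad\varphi^+-\varphi^-\ge2\tau_p\qquad\text{on }V.\tag{3.3}$$
Since $y^+\in V$, such a step raises the conditional minimum by at least $2\tau_p$. Hence
$$G\ge\mathcal M_p:=2\tau_p\sum_i\mathbb P(\text{step }i\text{ is }p\text{-regular}).\tag{3.4}$$
The next result is proved in Appendix A.3.

**Proposition 3.3.** *There are absolute constants $0<\eta\le S\le\frac1{16}$, $c_0>0$, and $d\in\mathbb N^*$ with the following property. Suppose that $S\le\sum_{k=p}^qa_k\le2S$, and let $p':=q+d$. For every layered chain of length $m$, there is a layered chain of length at most $2\cdot4^{p'-p}m$, with the same first and last functions, such that*
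$$\mathcal M_{p'}(\text{new chain})\ge(1+c_0)\,\mathcal M_p(\text{old chain}).$$

*Proof of the lower bound in Theorem 2.1.* First take $\varphi_0=\varphi_1=\varphi_*+\sigma\gamma x\chi_0(x)$, where $\gamma=\gamma(\alpha)$ is small and $\sigma$ is a fair sign revealed in the single step. This chain has $\Lambda=\gamma^2/2$, so Lemma 3.2 gives
$$\mathcal E_n^{\mathrm{ES}}(\omega)\ge c/n.\tag{3.5}$$

Next take the one-step chain from $\varphi_*$ to $\varphi_*+2\tau_{p_0}\chi_0$. By (3.2), $\delta_k\le2^{-k/2}/\eta$. The chain is therefore layered and $p_0$-regular for some $p_0$ depending only on $\alpha$.

Let $k:=\lfloor\log_8n\rfloor$. Apply Proposition 3.3 repeatedly, each time with the smallest $q$ such that $\sum_{j=p}^qa_j\ge S$. This sum is at most $2S$ because $a_q\le S$. Continue as long as $q$ exists and $q+d\le p_0+k$, and let $g$ be the number of applications.

The final length is at most $2^g4^k\le n$. Each application covers indices whose $a_j$ sum to at most $2S+d\eta$, and the same holds for the indices left over. Thus
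$$(g+1)(2S+d\eta)\ge\sum_{j=p_0}^{p_0+k}a_j .$$
On the other hand, by monotonicity of $\omega$,
$$D(n)\le\sum_{j=0}^{3k+2}\sqrt{\omega(2^{-j})}\le3\sum_{j=0}^k\sqrt{\omega(2^{-j})}.$$
It follows that $g\ge cD(n)-C$.

The first and last functions are unchanged, so $G-\Lambda=2\tau_{p_0}$. By (3.4),
$$\Lambda\ge2\tau_{p_0}\big((1+c_0)^g-1\big).$$
Lemma 3.2 and (3.5) now give $\mathcal E_n^{\mathrm{ES}}(\omega)\ge c(1+c_0)^g/n$, which proves the claim. ∎

## 4. Conclusion and Perspectives

Under H1 and H2, a fixed grid has a worst-case error that no improvement of the inner algorithm can remove. For ES this error is of first order exactly when $\sqrt\omega$ satisfies the Dini condition. For VaR it has order $n^{-2/3}$ under Lipschitz densities. For ES, the time discretization error of Algorithm 2 is of first order in root mean square for every square integrable martingale. Its dates are drawn once and can be shared by all outer scenarios, as on a fixed grid.

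The two constants in the exponents of Theorem 2.1 do not match. In particular, for $\omega\equiv1$ we only show that the optimal ES exponent lies in $[\frac23,1)$. Its value remains open, as do the exact VaR rate when $D(\infty)=\infty$ and the case of adaptively chosen dates.

## A. Appendix: Technical Developments

### A.1. An Inequality for Laws Increasing in Convex Order

**Lemma A.1.** *Let $\mu_0,\dots,\mu_N$ increase in convex order and have variances at most $v$. Set $d_i(x):=\int(y-x)^+(\mu_{i+1}-\mu_i)(dy)$. Then $\sum_i\|d_i\|_\infty^{3/2}\le v^{3/4}$, and hence $\sum_i\|d_i\|_\infty\le N^{1/3}v^{1/2}$.*

*Proof.* Let $F_i$ be the distribution function of $\mu_i$. The function $d_i$ is nonnegative, vanishes at $\pm\infty$, and has derivative $F_{i+1}-F_i$. Its integral is half the increase of the variance, so $\sum_i\int d_i\le v/2$.

The spread $\Gamma_i:=\int F_i(1-F_i)\,dx$ is half the mean distance between two independent draws from $\mu_i$, so $0\le\Gamma_i\le\sqrt{v/2}$. Moreover,
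$$\Gamma_{i+1}-\Gamma_i=\int d_i'\,(1-2F_{i+1}+d_i')\,dx=2\int d_i\,d\mu_{i+1}+\int(d_i')^2dx.$$
Hence $\sum_i\int(d_i')^2\le\sqrt{v/2}$. Finally,
$$2\|d_i\|_\infty^{3/2}\le\frac32\int d_i^{1/2}|d_i'|\le\frac32\Big(\int d_i\Big)^{1/2}\Big(\int(d_i')^2\Big)^{1/2}.$$
Summing with the Cauchy–Schwarz inequality gives the first claim. Hölder's inequality gives the second. ∎

### A.2. Proof of Proposition 2.4

For an adapted square integrable sequence $Y=(Y_i)$ with values in a Hilbert space, define the seminorm $\mathcal N$ by
$$\mathcal N(Y)^2:=\sum_i\mathbb E\|Y_{i+1}-\mathbb E_iY_{i+1}\|^2 .$$
Each summand equals $\mathbb E\|Y_{i+1}\|^2-\mathbb E\|\mathbb E_iY_{i+1}\|^2$. Expanding the last square around $Y_i$ and summing gives
$$\mathcal N(Y)^2\le\mathbb E\|Y_N\|^2+2\sum_i\mathbb E\big|\langle Y_i,\mathbb E_iY_{i+1}-Y_i\rangle\big|.\tag{A.1}$$

**Step 1. Two consequences of H1.** The function
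$$x\mapsto\mathbb E_i\big[(M_{s_{i+1}+1}-x)^+-(M_{s_i+1}-x)^+\big]$$
is nonnegative and has integral $\frac12\mathbb E_i[M_{s_{i+1}+1}^2-M_{s_i+1}^2]$. When $a$ is uniform on $(0,1)$, the variable $Q_i(a)$ has density at most $K$. Integrating (2.3) therefore gives $\int_0^1G\le\frac K2\mathbb EM_T^2\le C$. With (2.2), we get $A_0\le C$. Note also that $A_k\le4A_{k-1}$.

The function minimized in (2.1) for $H_{i+1}(a)$ has second derivative at most $K$, and minimizer $Q_{i+1}(a)$. Its $\mathbb E_i$-expectation is the function minimized for $\widetilde H_i(a)$. Evaluating at $x=\mathbb E_iQ_{i+1}(a)$ yields
$$\Lambda(a)\le\frac K2\,\mathcal N(Q(a))^2,\qquad a\in J_0.\tag{A.2}$$

**Step 2. The smoothed quantile.** Let $k\ge1$ and $a\in J_k$. The sequence $Q_i^1(a)-M_{s_i}$ is bounded, and $(M_{s_i})$ is a martingale. Hence (2.5) and (A.1) give $\mathcal N(Q^1(a))\le C$.

For $1\le j<k$, take $Y=Q^{j+1}(a)-Q^j(a)$. By (2.4), $|Y_i|\le Cr_j\omega(r_j)$. By (2.5), $\sum_i\mathbb E|\mathbb E_iY_{i+1}-Y_i|\le CA_{j-1}/r_j$. Thus (A.1) gives $\mathcal N(Y)^2\le C\omega(r_j)A_{j-1}$, and so
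$$\mathcal N(Q^k(a))\le C+C\sum_{j=1}^{k-1}\sqrt{\omega(r_j)A_{j-1}}.\tag{A.3}$$

**Step 3. The remainder.** Let $\chi_k(a):=\chi((a-\alpha)/r_k)$, and take $Y_i=\chi_k\,(Q_i-Q_i^k)$ in $L^2(\mathbb R)$. With $u_i:=g_i-\ell_i$, an integration by parts gives
$$\langle Y_i,\mathbb E_iY_{i+1}-Y_i\rangle=\int(\chi_kY_i)'\,(u_i-\kappa_k*u_i).$$
By (2.4), $|(\chi_kY_i)'|\le C\omega(r_k)$. The right side is therefore at most $C\omega(r_k)\int_{J_{k-1}}|u_i|$ in absolute value. Also $\|Y_N\|^2\le Cr_k^3\omega(r_k)^2$. Then (A.1) gives
$$\int_{J_k}\mathcal N\big(Q(a)-Q^k(a)\big)^2da\le Cr_k\,\omega(r_k)A_{k-1}.\tag{A.4}$$

**Step 4. Iteration.** Combining (2.2) with (A.2)–(A.4), we obtain
$$\sqrt{A_k}\le C+C\sum_{j=1}^k\sqrt{\omega(r_j)}\,\sqrt{A_{j-1}} .$$
The discrete Gronwall lemma gives $A_k\le C\exp\big(C\sum_{j=1}^k\sqrt{\omega(r_j)}\big)$. Since $r_j\le4^{-j}$, the sum is at most $D(4^k)$. ∎

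### A.3. Proof of Proposition 3.3

In this proof, $C$ denotes absolute constants. We choose $S$ small, then $\eta\le S$ small, and then an integer $d$ with $2^{-d/2}\le\eta/6$. We first refine one step on an atom $A$ where it is $p$-regular, with the notation of (3.3). All expectations are conditional on $A$.

**Step 1. The perturbation.** Let $\tau:=\tau_p$ and $\Delta:=\tau_q/4$. The variables $u$ and $v$ range over the grid $\{0,\Delta,\dots,\tau\}$. Let $W$ be a random walk with $W_{u+\Delta}-W_u=\sqrt\Delta\,\varepsilon_u$, where the $\varepsilon_u$ are new independent fair signs. Write $\mathbb E_u$ for conditioning on the walk up to time $u$.

For $p\le k\le q$, split $[0,\tau)$ into cells $I=[u_I,u_I+\tau_k)$, said to be of level $k$. For such a cell, write $\delta_I=\delta_k$ and $\tau_I=\tau_k$, and set
$$\theta_I(u):=\min\big(u-u_I,\ u_I+\tau_k/2-u\big)^+,\qquad\sigma_I:=\sin\big(2^k(W_{u_I+\tau_k/2}-W_{u_I})\big).$$
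Summing over the cells of all levels, define
$$Y_u:=\sum_I\frac{\theta_I(u)}{8\delta_I}\,\mathbb E_u\sigma_I,\qquad y_u:=y^-+\frac u{2\tau}(y^+-y^-)-Y_u .$$

Define affine functions $\lambda_I(u,\cdot)$, equal to zero for $u\le u_I$ and for $u\ge u_I+\tau_I$, by
$$\lambda_I(u+\Delta,x)-\lambda_I(u,x)=\begin{cases}\dfrac{\theta_I(u+\Delta)-\theta_I(u)}{8\delta_I}\,(x-y_u),&u\text{ in the first half of }I,\\[2mm]-2\gamma_I\Delta/\tau_I,&u\text{ in the second half of }I.\end{cases}$$
Both halves are half-open. The slope of $\lambda_I(u,\cdot)$ is $\theta_I(u)/(8\delta_I)$. At the midpoint of $I$ this function is therefore a constant, which defines $\gamma_I$. Both $\lambda_I(u,\cdot)$ and $\lambda_I(u+\Delta,\cdot)$ are known at time $u$. Set
$$P_u(x):=\sum_I\sigma_I\,\lambda_I(u,x)\,\chi\Big(\frac{x-y_{u_I}}{\delta_I}\Big),\qquad\varphi_u:=\varphi^-+\frac u{2\tau}(\varphi^+-\varphi^-)+P_u .$$
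We have $P_0=P_\tau=0$. For $u<\tau$, only the cells containing $u$ contribute to $P_u$ and $P_{u+\Delta}$. If $I$ is the one of level $k$, let
$$e_k(u):=\max_{u_I\le v\le u}|y_v-y_{u_I}|/\delta_k .$$
Let $\nu$ be the first $u<\tau$ with $\sum_ke_k(u)>\frac14$, and let $\nu=\tau$ if there is none. This is a positive stopping time. We replace the original step by
$$\varphi^-=\varphi_0,\ \varphi_\Delta,\ \dots,\ \varphi_\nu,\ \varphi^+,\tag{A.5}$$
and reveal $\varepsilon_u$ after the move from $\varphi_u$ to $\varphi_{u+\Delta}$.

**Step 2. The sequence (A.5) is increasing and layered.** Fix $u<\nu$ and $v\in\{u,u+\Delta\}$. Let $I$ be the cell of level $k$ containing $u$, and put $z=(x-y_{u_I})/\delta_k$. Summing the increments at $x=y_{u_I}$ gives $|\lambda_I(v,y_{u_I})|\le\tau_ke_k(u)/16$. The same bound holds for $|\gamma_I|$ when $u$ is in the second half of $I$. Hence
$$\lambda_I(v,x)=\tau_k(bz+b')\qquad\text{with }|b|,|b'|\le\tfrac1{32},$$
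and in particular $|P_v|\le\tau$.

The level $k$ term of $P_v$ is supported in $\{|x-y_u|\le\frac94\delta_k\}$. This set lies in $V$, because $|y_u-y^-|\le\delta_p/4$. The second derivative of the term is
$$\sigma_Ia_k^2\,\frac{d^2}{dz^2}\big((bz+b')\chi(z)\big),$$
which vanishes unless $\frac34\delta_k\le|x-y_u|\le\frac94\delta_k$. By (3.2), each $x$ belongs to at most four of these sets. With (1.2) and (3.2), this gives
$$\|P_v''\|_\infty+[P_v'']_\omega\le C\eta^2\le\tfrac12 .$$
By (3.3) and disjointness, every old layer has zero second derivative on $V$. Thus $P_v$ is a valid new layer, added to convex combinations of the old ones. The layered property persists if any step of (A.5) is subdivided by linear interpolation.

By (3.2) and a geometric sum,
$$|P_{u+\Delta}(x)-P_u(x)|\le\frac\Delta8\sum_k\Big(\frac{|x-y_u|}{\delta_k}\mathbf 1_{|x-y_u|\le\frac94\delta_k}+e_k(u)\Big)\le\frac\Delta8\Big(\frac94(2+\sqrt2)+\frac14\Big)<\Delta .$$
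On $V$, the unperturbed function rises by at least $\Delta$ in each grid step. Hence $\varphi_u\le\varphi_{u+\Delta}$. Finally, $\varphi_\nu\le\varphi^+$, because the unused rise on $V$ is at least $\tau\ge|P_\nu|$.

**Step 3. The new regular steps.** For every $u<\tau$, define
$$\rho_u:=-\sum_I2\sigma_I\gamma_I/\tau_I,$$
where the sum runs over the cells whose second half contains $u$. This variable is known at time $u$. The bound on $\gamma_I$ in Step 2 does not use $u<\nu$, so
$$|\rho_u|\le\tfrac18\sum_ke_k(u).\tag{A.6}$$

Let $u<\nu$. On $\{|x-y_u|\le\delta_q/2\}$, the cutoffs of all the cells containing $u$ equal $1$, so $P_u$ and $P_{u+\Delta}$ are affine there. Their difference has value $\rho_u\Delta$ at $y_u$. Its slope is at most $\sum_k\Delta/(8\delta_k)\le\Delta/(2\delta_q)$ in absolute value. Consequently, for every outcome,
$$\varphi_u''=\varphi_{u+\Delta}''=1\quad\text{and}\quad\varphi_{u+\Delta}-\varphi_u\ge(1+\rho_u-\eta)\Delta\qquad\text{on }\{|x-y_u|\le\eta\delta_q\}.\tag{A.7}$$
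On this interval, $\mathbb E_u\varphi_u$ has derivative $x-y_u$, and $\mathbb E_u\varphi_{u+\Delta}$ has derivative $x-y_u'$, where
$$|y_u'-y_u|\le\frac{\Delta2^p}2+\frac\Delta{2\delta_q}\le\Delta2^q\le\frac{\eta\delta_q}4 .$$
By convexity, $y_u$ and $y_u'$ are the two conditional minimizers.

Subdivide the move linearly, revealing nothing, into
$$N_u:=\big\lfloor(1+\rho_u-\eta)\Delta/(2\tau_{p'})\big\rfloor$$
equal steps. The choice of $d$ gives $3\delta_{p'}\le\eta\delta_q/2$ and $2\tau_{p'}\le\eta\Delta$. Hence
$$2\tau_{p'}N_u\ge(1+\rho_u-2\eta)\Delta\ge\Delta/2 .$$
In each new step the conditional minimizer moves by at most $\Delta2^q/N_u\le2^{q+2}\tau_{p'}\le2^{-p'}$. The window of radius $3\delta_{p'}$ around it lies in the interval of (A.7). All these steps are therefore $p'$-regular.

If $\nu=\tau$, the last move in (A.5) starts from $(\varphi^-+\varphi^+)/2$. Subdivide it into $\tau/(2\tau_{p'})$ equal steps. Their minimizers lie between $y^-$ and $y^+$ and move by at most $2^{-p}\tau_{p'}/\tau\le2^{-p'}$. By (3.3), these steps are also $p'$-regular.

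Let $\mathcal M$ be $2\tau_{p'}$ times the expected number of $p'$-regular steps created. We have shown that
$$\mathcal M\ge\mathbb E\Big[\mathbf 1_{\nu=\tau}\Big((2-2\eta)\tau+\sum_{u<\tau}\rho_u\Delta\Big)\Big].\tag{A.8}$$

**Step 4. Early stopping is rare.** For a cell $I$ of level $k$, let $O_I$ be $2^k$ times the oscillation of $W$ on the closure of $I$. We claim that
$$e_k(u)\le a_k(1+O_I),\qquad u\in I.\tag{A.9}$$

To see this, take $v\in I$ and compare $Y_v$ with $Y_{u_I}$. A level $l\ge k$ contributes zero at $u_I$, and at most $a_l2^{-l}/32$ in absolute value at $v$. For $l<k$, the cell $I$ lies in one half of a cell $J$ of level $l$. If it is the second half, the contribution is zero. If it is the first half, then
$$\mathbb E_v\sigma_J=\sin\big(2^l(W_v-W_{u_J})\big)\,\cos\big(2^l\sqrt\Delta\big)^{(u_J+\tau_l/2-v)/\Delta}.$$
This changes by at most $2^l|W_v-W_{u_I}|+4^l\tau_k/2$ between $u_I$ and $v$. Since $\theta_J\le\tau_l/4$ and $\theta_J$ is $1$-Lipschitz, the contribution of level $l$ changes by at most $\frac18a_l2^{-k}(1+O_I)$.

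Thus $|Y_v-Y_{u_I}|\le\frac S42^{-k}(1+O_I)$. The deterministic part of $y_v$ moves by at most $2^{-k}/2$, and (A.9) follows.

The maximal Hoeffding inequality gives $\mathbb P(O_I>x)\le2e^{-x^2/8}$, so $\mathbb Ee^{2O_I}\le C_1$ for an absolute constant $C_1$. In particular, (A.6) and (A.9) imply $\|\rho_u\|_2\le C$.

Now consider nested cells $I_p\supset\dots\supset I_l$ of levels $p,\dots,l$. By subadditivity of the oscillation,
$$\sum_{k=p}^lO_{I_k}\le2O_{I_l}+\sum_JO_J,$$
where $J$ runs over the $3(l-p)$ siblings of $I_{p+1},\dots,I_l$. The terms on the right are independent. By the exponential Markov inequality and a union bound, the probability that some such nested sequence has $\sum_{k=p}^lO_{I_k}>(l-p+1)/(16S)$ is at most
$$\sum_{j\ge1}\big(4C_1^3e^{-1/(16S)}\big)^j .$$
Outside this event, Abel summation and the monotonicity of $(a_k)$ give $\sum_{k=p}^qa_kO_{I_k}\le\frac1{16S}\sum_ka_k\le\frac18$ along every nested sequence. Then (A.9) gives $\sum_ke_k(u)\le2S+\frac18\le\frac14$ for all $u$. For small $S$, we conclude that
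$$\mathbb P(\nu<\tau)\le Ce^{-1/(16S)}.\tag{A.10}$$

**Step 5. The mean of $\rho$.** From the definitions of $\rho_u$ and $\gamma_I$,
$$\sum_{u<\tau}\rho_u\Delta=-\sum_I\sigma_I\gamma_I=\sum_{u<\tau}y_u\sum_I\sigma_I\,\frac{\theta_I(u+\Delta)-\theta_I(u)}{8\delta_I}.$$
As $y_u$ is known at time $u$, the expectation equals $\sum_u\mathbb E[y_u(Y_{u+\Delta}-Y_u)]$. The variables $Y_u$ are centered, $y_u+Y_u$ is deterministic, and $Y_0=Y_\tau=0$. Therefore
$$\mathbb E\sum_{u<\tau}\rho_u\Delta=-\sum_{u<\tau}\mathbb E\big[Y_u(Y_{u+\Delta}-Y_u)\big]=\frac12\sum_{u<\tau}\mathbb E(Y_{u+\Delta}-Y_u)^2\ge\frac12\sum_{u<\tau}\big(\mathbb E[\varepsilon_uY_{u+\Delta}]\big)^2 .$$

If $I$ has level $k$ and $\theta_I(u+\Delta)>0$, then $\varepsilon_u$ is one of the $N=1/(2x^2)$ signs entering $\sigma_I$, where $x=2^k\sqrt\Delta\le\frac12$. Hence
$$\mathbb E[\varepsilon_u\sigma_I]=\tan x\,\cos^Nx\ge x(1-Nx^2/2)\ge x/2 .$$
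All levels thus contribute with the same sign. Writing $I_k(u)$ for the cell of level $k$ containing $u$,
$$\mathbb E[\varepsilon_uY_{u+\Delta}]\ge\frac{\sqrt\Delta}{16}\sum_{k=p}^qa_k\,\frac{\theta_{I_k(u)}(u+\Delta)}{\tau_k}.$$
For each $k$, the last ratio has average $\frac1{16}$ over $u<\tau$. The right side therefore has average at least $S\sqrt\Delta/256$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{u<\tau}\rho_u\Delta\ge2^{-17}S^2\tau.\tag{A.11}$$

**Step 6. Assembly of the new chain.** By (A.8), (A.10), (A.11), and the bound $\|\rho_u\|_2\le C$,
$$\mathcal M\ge\tau\big(2+2^{-17}S^2-2\eta-Ce^{-1/(32S)}\big).$$
Choosing $S$ and then $\eta$ small enough gives $\mathcal M\ge2\tau(1+c_0)$, with $c_0:=2^{-19}S^2$.

Carry out this construction for every old step, with new independent signs, on each atom where the step is $p$-regular. On the other atoms, keep the original move. To obtain a deterministic length, allot $\Delta/\tau_{p'}$ steps to each grid move and $\tau/\tau_{p'}$ steps to the last move, filling unused places with steps that leave the function unchanged. Reveal each $\varepsilon_u$ at the end of its allotment, and the old information at the very end.

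Each old step becomes $2\cdot4^{p'-p}$ steps. The signs used for earlier old steps are independent of the old outcome and of the current walk, so they do not affect the conditional expectations above. The new chain is layered by Step 2, and it has the same first and last functions. Summing the bound on $\mathcal M$ over steps and atoms proves the proposition. ∎

## References

[1] L. Abbas-Turki, S. Crépey, and B. Diallo. XVA principles, nested Monte Carlo strategies, and GPU optimizations. *International Journal of Theoretical and Applied Finance*, 21:1850030, 2018.

[2] L. Abbas-Turki, S. Crépey, B. Li, and B. Saadeddine. An explicit scheme for pathwise XVA computations. arXiv:2401.13314, 2024.

[3] A. Agarwal, S. De Marco, E. Gobet, J. G. López-Salas, F. Noubiagain, and A. Zhou. Numerical approximations of McKean anticipative backward stochastic differential equations arising in initial margin requirements. *ESAIM: Proceedings and Surveys*, 65:1–26, 2019.

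[4] D. Barrera, S. Crépey, B. Diallo, G. Fort, E. Gobet, and U. Stazhynski. Stochastic approximation schemes for economic capital and risk margin computations. *ESAIM: Proceedings and Surveys*, 65:182–218, 2019.

[5] S. Crépey, N. Frikha, and A. Louzi. A multilevel stochastic approximation algorithm for value-at-risk and expected shortfall estimation. *Finance and Stochastics*, 2025.

[6] S. Crépey, N. Frikha, A. Louzi, and J. Spence. Adaptive multilevel stochastic approximation of the value-at-risk. arXiv:2408.06531, version of April 2026.

[7] M. B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 7(2):497–525, 2019.

[8] S. Haber. A modified Monte-Carlo quadrature. *Mathematics of Computation*, 20:361–368, 1966.

[9] G. Lowther. Nondifferentiable functions of one-dimensional semimartingales. *Annals of Probability*, 38(1):76–101, 2010.

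[10] G. Lowther. Do convex and decreasing functions preserve the semimartingale property? *Almost Sure* (blog), almostsuremath.com, 26 September 2016.

[11] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*, volume 1349 of *Lecture Notes in Mathematics*. Springer, 1988.

[12] M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick. Maximum overhang. *American Mathematical Monthly*, 116(9):763–787, 2009. Section numbers refer to arXiv:0707.0093.

[13] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26(7):1443–1471, 2002.

[14] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36(2):423–439, 1965.
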